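# Optimal Alignment of Temporal Knowledge Bases over Event Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning a temporal knowledge base (TKB) means editing its ABox sequence, at least cost, until it entails a temporal conjunctive query. Unlike classical trace alignment, this may place any amount of information at a single time point. We ask what happens if the result must be an event log, in which every ABox instantiates one of finitely many event types. With rigid names, this restriction can destroy solvability. For a fixed $\mathcal{EL}_\bot$ TBox with two axioms and one rigid concept name, and ABoxes over two role names, the existence of a consistent alignment is decidable if ABox size is unbounded, but undecidable for every positive size bound. We also classify all pairs of an $\mathcal{ALC}$ TBox and a finite set of event types, once they are extended by $\mathcal{EL}$ axioms and one event type, over fresh names, that let queries mark individuals. Alignment is then solvable exactly if the individuals of every consistent log can be consistently merged into boundedly many. This condition is decidable, even with rigid roles.

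## 1 Introduction

In ontology-based situation recognition, observations of a system are recorded as a sequence of ABoxes and interpreted under a TBox. A situation is described by a temporal conjunctive query (TCQ), and it is recognized when the resulting TKB entails the query [2]. Properties that cannot change over time are modelled by *rigid* concept and role names.

Since observations can be faulty, Fernández Gil, Patrizi, Perelli and Turhan [9] introduced *TKB Alignment*, which asks for a cheapest modification of the ABox sequence that makes the query entailed. They solve it for $\mathcal{ALC}$ without rigid names. Their problem generalizes Trace Alignment from business process analysis [7].

One feature of Trace Alignment is lost in this generalization. A process trace records one event per time point, and so does its alignment. An aligned TKB may instead contain ABoxes of any size and shape, which the observed system may be unable to produce. This paper therefore asks: *can a TKB still be aligned if the result has to be an event log?*

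We call a TBox together with finitely many event types a *scheme*. A scheme is *foldable* if the individuals of every consistent log can be merged into a bounded number without losing consistency. We prove three groups of results, always requiring the aligned TKB to be consistent.

- **A dichotomy.** Extend an $\mathcal{ALC}$ scheme by events $p(x,y)$ and axioms $\exists p.M_i\sqsubseteq X_i$, where all these names are fresh and the $X_i$ are rigid. Alignment for the extension is solvable if the scheme is foldable, and unsolvable otherwise. It is decidable which case applies (Theorem 1).
- **Size bounds cause undecidability.** For one two-axiom TBox with a rigid concept name, and ABoxes over two role names, the existence of an alignment is decidable without a size bound and undecidable with any bound $k\ge1$ (Theorem 2).
- **Unrestricted vocabulary.** If all names may be asserted, existence under a size bound is decidable without rigid roles. With one rigid role it is undecidable for the bound $1$ (Theorem 3). Hence, with a rigid role, TKB Alignment is unsolvable if it minimizes the largest cost spent at one time point.

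The decidable cases build on the separation of temporal and DL reasoning in [2, 3]. The undecidability proofs store counters as sets of individuals, in the manner of reductions for data words [8, 10]. TCQs, however, have neither equality nor quantification across time, and their entailment survives any merging of individuals. The central step is to show that every non-foldable scheme has a fixed block of events that certifies two individuals to be distinct.

All proofs are given in the Appendix.

## 2 Preliminaries

We recall the required notions from [2, 9] and write $[n]=\{1,\dots,n\}$.

### 2.1 Description Logic Knowledge Bases

$\mathcal{ALC}$ concepts are built from concept names and $\top$ using $\neg$, $\sqcup$ and $\exists r.C$, with the usual semantics and abbreviations. $\mathcal{EL}$ admits only $\top$, $\sqcap$ and $\exists r.C$, and $\mathcal{EL}_\bot$ adds $\bot$. A *TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. An *ABox* is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ a role name. A *CQ* is an existentially closed conjunction of such atoms over variables and individual names. All TBoxes below are $\mathcal{ALC}$ TBoxes.

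### 2.2 Entailment of Temporal Conjunctive Queries

Each concept or role name is either *rigid* or *flexible*. A *trace* is a sequence $\mathcal I_0\mathcal I_1\cdots$ of interpretations over one domain that agree on all rigid names and individual names. A *TKB* $(\mathcal T,\Lambda)$ consists of a TBox and an ABox sequence $\Lambda=\mathcal A_0\cdots\mathcal A_{\ell-1}$. A trace is a *model* of it if $\mathcal I_t\models\mathcal T$ for all $t$ and $\mathcal I_t\models\mathcal A_t$ for $t<\ell$.

A *TCQ* $\varphi$ is an LTL formula with CQs in place of propositions, and $\mathrm{Ind}(\varphi)$ is the set of its individual names. When $\mathcal T$ is clear, we say that $\Lambda$ is *consistent* if it has a model, and that it *entails* $\varphi$ if all its models satisfy $\varphi$. Given a finite set $Q$ of CQs, the *$Q$-word* of a trace lists, for each time point, the set of members of $Q$ that hold there.

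TCQ entailment in $\mathcal{ALC}$ with rigid concept and role names is decidable [2]. Hence so are consistency and TCQ satisfiability.

A *renaming* is a map on individual names, not necessarily injective. We use three standard facts.

- **(F1)** If $\Lambda$ is consistent, then so is every sequence of ABoxes taken from $\Lambda$. To see this, rearrange the interpretations of a model.
- **(F2)** Let $f$ be a renaming. If $f(\Lambda)$ is consistent, then so is $\Lambda$. If $\Lambda$ entails $\varphi$ and $f$ fixes $\mathrm{Ind}(\varphi)$, then $f(\Lambda)$ entails $\varphi$. For both, interpret $b$ as $f(b)$ in a model of $f(\Lambda)$.
- **(F3)** A model can be *blown up* by replacing each element with infinitely many copies and lifting all relations. Distinct names can then be given distinct copies. The result is a model satisfying the same CQs at each time point.

By (F3), the unique name assumption makes no difference.

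### 2.3 TKB-Modifications

A *TKB-modification* [9] is a sequence of atomic modifications. Each of them edits an existing ABox, deletes one, or adds a new one. We use unit costs: an edit costs the number of assertions inserted or removed, and adding or deleting an ABox $\mathcal A$ costs $1+|\mathcal A|$. The cost of a TKB-modification is the sum of these costs.

## 3 The Log-Alignment Problem

We first specify which ABoxes count as events.

**Definition 1 (Scheme, log).** An *event type* $E(v_1,\dots,v_k)$ is a finite set of atoms over the variables $v_1,\dots,v_k$. An *event* of this type is an ABox $E(b_1,\dots,b_k)$, where the names $b_i$ need not be distinct. A *scheme* $S=(\mathcal T,\mathcal F)$ consists of a satisfiable TBox and a finite set of event types. A *log* of $S$ is a finite sequence of events with types in $\mathcal F$.

We let $q\ge1$ be the least bound on the number of variables in the event types of $S$. For a finite vocabulary $\Sigma$, the set $\mathcal F_{\Sigma,k}$ contains all event types with at most $k$ atoms over $\Sigma$, up to the choice of variables.

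**Definition 2 (Log Alignment).** Fix a scheme $S$. A *witness* for a TCQ $\varphi$ is a consistent log that entails $\varphi$. Given an ABox sequence $\Lambda$ and a TCQ $\varphi$, *Log Alignment for $S$* asks for a cheapest TKB-modification that turns $\Lambda$ into a witness, or for the answer that there is none. *Witness Existence for $S$* asks whether a given TCQ has a witness.

As in the KB-Alignment problem of [9], consistency is required in order to exclude vacuous solutions. Any sequence can be edited into any other, so solvability depends only on the existence question.

**Lemma 1.** *Witness Existence for $S$ is recursively enumerable. It is decidable iff Log Alignment for $S$ is solvable.*

### 3.1 Solving Log Alignment

Logs can use arbitrarily many individuals, and this is the only obstacle to an automata construction.

**Lemma 2.** *Given a TBox, a TCQ $\varphi$ and a finite set $\Omega$ of ABoxes, it is decidable whether some consistent sequence over $\Omega$ entails $\varphi$.*

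By (F2), merging individuals that do not occur in the query preserves entailment. The question is whether it also preserves consistency.

**Definition 3 (Foldable scheme).** A scheme is *foldable* if there is $\kappa\ge1$ such that every consistent log $\Lambda$ has a renaming $f$ for which $f(\Lambda)$ is consistent and has at most $\kappa$ individual names.

The following object is an obstruction to folding.

**Definition 4 (Separator).** Let $G$ be a log with two distinguished names $x,y$. For $i<j$, let $G_{ij}$ be the copy of $G$ in which $x$ and $y$ are replaced by $b_i$ and $b_j$, and all other names by new names private to $(i,j)$. Then $G$ is a *separator* if:

- **(S1)** identifying $x$ and $y$ makes $G$ inconsistent; and
- **(S2)** for every $n$, the concatenation of all $G_{ij}$ with $1\le i<j\le n$ is consistent.

For example, consider the axiom $\exists r.\exists r.\top\sqsubseteq\bot$ and the event type $r(x,y)$. If $r$ is rigid, the scheme is foldable: merge all sources, and merge all targets. If $r$ is flexible, the single event $\{r(x,y)\}$ is a separator, because its copies occur at different time points.

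To exploit a separator, a query needs a way of recognizing an individual at another time point.

**Definition 5 (Marking extension).** For $S=(\mathcal T,\mathcal F)$, let
$$S^+=\big(\mathcal T\cup\{\exists p.M_i\sqsubseteq X_i\mid i\in[q]\},\ \mathcal F\cup\{\{p(x,y)\}\}\big),$$
where $p$ and the $M_i$ are fresh flexible names and the $X_i$ are fresh rigid concept names.

The new axioms never cause inconsistency, since all $M_i$ can be empty. Suppose, however, that the event at time $t$ is $p(b,a)$ and that a model makes $M_i(a)$ true at $t$. Then $b$ belongs to $X_i$ at all times. Entailment ranges over all models, and thus over all ways of placing such marks.

**Lemma 3.** *If $S$ has a separator, then Witness Existence for $S^+$ is $\Sigma^0_1$-hard.*

The proof represents the value of a counter by a list of individuals. Marks check that the list is copied correctly from one step to the next. They also check that an individual being added or removed is joined to each of the others by a copy of the separator.

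It remains to relate Definitions 3 and 4. Section 4 shows that every non-foldable scheme has a separator and that foldability is decidable. This yields the classification.

**Theorem 1.** *Let $S$ be a scheme, possibly with rigid concept and role names.*

1. *If $S$ is foldable, then Log Alignment is solvable for both $S$ and $S^+$.*
2. *If $S$ is not foldable, then Witness Existence for $S^+$ is $\Sigma^0_1$-complete, and Log Alignment for $S^+$ is unsolvable.*
3. *Given $S$, it is decidable which case applies.*

In the second case, a monitor cannot even determine whether one fixed situation can still be recognized.

**Corollary 1.** *If $S$ is not foldable, there is a TCQ $\varphi$ for which it is undecidable whether a given consistent log of $S^+$ is a prefix of a witness for $\varphi$.*

### 3.2 Bounding the Size of ABoxes

The next result shows that the restriction to events is itself a source of undecidability. Let
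$$\mathcal T_1=\{\exists r.\exists r.\top\sqsubseteq\bot,\quad \exists p.M\sqsubseteq X\},$$
where only $X$ is rigid.

**Theorem 2.** *For every $k\ge1$, Witness Existence for $(\mathcal T_1,\mathcal F_{\{p,r\},k})$ is $\Sigma^0_1$-complete. In contrast, it is decidable whether a TCQ is entailed under $\mathcal T_1$ by some consistent sequence of arbitrarily large ABoxes over $\{p,r\}$.*

Here $X$ cannot be asserted, whereas [9] places no restriction on the vocabulary. Call a sequence *$k$-bounded* if each of its ABoxes has at most $k$ assertions, over arbitrary names. Let
$$\mathcal T_2=\{\exists r.\exists r.\top\sqsubseteq\bot,\quad \exists p.M\sqsubseteq\exists h.\forall h.\bot,\quad \exists h.\forall h.\bot\sqsubseteq X\},$$
where only the role $h$ is rigid. Hiding information from ABoxes inside a complex concept is a device used by Lutz and Wolter [13].

**Theorem 3.** *Consider the problem of deciding, given $\mathcal T$, $\varphi$ and $k\ge1$, whether some consistent $k$-bounded sequence entails $\varphi$.*

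1. *It is decidable if no rigid role occurs in $\mathcal T$ or $\varphi$.*
2. *It is $\Sigma^0_1$-complete for $\mathcal T=\mathcal T_2$ and $k=1$.*

Define the *bottleneck cost* of a TKB-modification as the maximum of its atomic costs. The sequences obtainable from the empty sequence at bottleneck cost at most $2$ are exactly the $1$-bounded ones. This gives the following.

**Corollary 2.** *Given $\varphi$, it is undecidable whether the empty sequence has a consistent alignment of bottleneck cost at most $2$ under $\mathcal T_2$.*

## 4 The Folding Problem

The *Folding problem* asks whether a given scheme is foldable. Rigid roles complicate it, because an event can then constrain individuals that it does not mention.

For example, take the axioms $A\sqsubseteq\forall h.B$ and $B\sqsubseteq\neg A\sqcap\forall h.B$, with only $h$ rigid, and the event types $A(x)$ and $h(x,y)$. The event $A(b)$ forbids $h$-cycles of every length through $b$. The log $\{h(x,y)\}\{A(x)\}$ is a separator, but its copies for $(b_i,b_j)$ and $(b_j,b_i)$ are jointly inconsistent. This is why (S2) only considers $i<j$.

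By (F1), the order of time points is irrelevant to consistency. A *frame* is a finite nonempty family $(\mathcal I_t)_{t\in K}$ of models of $\mathcal T$ over one domain that agree on the rigid names. It *realizes* a log if, for some assignment of elements to the individual names, each event holds in some member. A log is consistent iff some frame realizes it.

The *$\mathcal T$-type* $\mathrm{tp}_t(d)$ is the set of subconcepts of $\mathcal T$ that $d$ satisfies in $\mathcal I_t$. We write $\Theta$ for the set of all sets of such subconcepts.

**Lemma 4.** *The following operations yield frames, and they preserve $\mathcal T$-types and true atoms at corresponding indices:*

1. *reindexing along a map $K'\to K$, where $K'$ is finite and nonempty;*
2. *taking the disjoint union of frames with the same index set;*
3. *taking the quotient by an equivalence relation that only relates elements having equal $\mathcal T$-types at every index.*

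Consequently, two frames can be glued along a pair of elements whenever that pair exhibits the same combinations of $\mathcal T$-types in both. There are only finitely many sets of such combinations, so Ramsey's theorem applies.

**Theorem 4.** *A scheme is non-foldable iff it has a separator.*

### 4.1 Solving the Folding Problem

Theorem 4 is not yet an algorithm, since both of its conditions concern infinitely many logs. We show that one particular folding succeeds whenever any folding does.

In a frame indexed by $[N]$, the *run* of an element $d$ is the word $\mathrm{tp}_1(d)\cdots\mathrm{tp}_N(d)$. The *pattern* of a word is obtained by keeping only the first occurrence of each letter. There are finitely many patterns over $\Theta$.

**Definition 6 (Pattern log).** The *pattern log* $\Lambda_S$ uses patterns as individual names. For $E\in\mathcal F$, it contains the event $E(\pi_1,\dots,\pi_k)$ iff $E(d_1,\dots,d_k)$ holds in some member of some frame, for elements $d_i$ whose runs have the patterns $\pi_i$.

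**Theorem 5.** *The log $\Lambda_S$ is computable from $S$, and $S$ is foldable iff $\Lambda_S$ is consistent. Hence the Folding problem is decidable.*

The proof uses the Graham–Rothschild theorem [11] to turn an arbitrary folding into one that depends only on patterns. The strategy of obtaining decidability from such canonical maps is due to Bodirsky, Pinsker and Tsankov [6].

## 5 Discussion and Future Work

In the verification of data-aware processes, bounding the size of each state is a standard way to gain decidability [4]. Theorem 2 shows that it can have the opposite effect on alignment. A large ABox can describe many individuals at once, whereas a size bound lets the query force each time point to commit to one. Optimal alignments of logs with objects have also been computed against Petri nets [12]. That setting concerns executions of a process model rather than open-world entailment.

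Witness Existence is a temporal form of query non-emptiness. Baader, Bienvenu, Lutz and Wolter [1] decide the atemporal problem for $\mathcal{ALC}$ by mapping every consistent ABox into one canonical ABox, and they prove it undecidable with functional roles. Theorem 5 identifies the schemes for which a comparable canonical log exists. Our lower bounds need no form of counting in the DL.

Foldability is analogous to a constraint satisfaction problem having a finite template. Madelaine and Stewart [14] decided that property for forbidden-pattern problems. The argument for Theorem 4 is modelled on the theory of cores of $\omega$-categorical structures [5], although it uses no result from that theory.

Three questions remain open. Theorem 1 classifies the extensions $S^+$, and we do not know which non-foldable schemes are already unsolvable without the marking axioms. We have not determined the exact complexity of the Folding problem. Finally, Corollary 2 rules out computing the optimal bottleneck cost exactly, but leaves open approximation within some constant factor.

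## A Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** Being a witness is decidable, so we can search for one by enumerating logs. An algorithm for Log Alignment clearly decides Witness Existence.

Conversely, suppose the decision procedure reports that a witness exists. Find one, and let $c$ be the cost of replacing $\Lambda$ by it. A modification of cost at most $c$ introduces at most $c$ assertions and at most $c$ ABoxes. Up to injective renaming of the individuals outside $\Lambda$ and $\varphi$, only finitely many logs arise in this way. For each witness among them, compute its edit distance from $\Lambda$, and return a modification attaining the minimum. ∎

**Proof of Lemma 2.** Let $Q$ be the set of CQs in $\varphi$. For $\Phi\subseteq Q$, let $\chi(\Phi)$ state that exactly the members of $\Phi$ hold. Call $W\subseteq(\Omega\cup\{\emptyset\})\times2^Q$ *feasible* if the TCQ
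$$\bigwedge_{(\mathcal A,\Phi)\in W}\Diamond\big(\textstyle\bigwedge\mathcal A\wedge\chi(\Phi)\big)$$
is satisfiable with respect to $\mathcal T$. Feasibility is decidable.

Let $\psi$ be a TCQ over $Q$, and put $\mathcal A_t=\emptyset$ for $t\ge\ell$. The sequence $\mathcal A_0\cdots\mathcal A_{\ell-1}$ has a model satisfying $\psi$ iff there are a feasible $W$ and a word $\Phi_0\Phi_1\cdots$ that propositionally satisfies $\psi$, with $(\mathcal A_t,\Phi_t)\in W$ for all $t$. For the forward direction, read $W$ off the model. For the converse, take a trace showing that $W$ is feasible, select one of its interpretations for each pair, and arrange these in the required order.

A finite automaton over $\Omega$ can check this condition. It guesses $W$ and the letters $\Phi_t$, and simulates a Büchi automaton for $\psi$. It accepts if that automaton accepts, from the state reached, some infinite word over $\{\Phi\mid(\emptyset,\Phi)\in W\}$. The desired sequences are those accepted for $\psi=\mathit{true}$ and rejected for $\psi=\neg\varphi$. They form an effectively regular language, whose emptiness is decidable. ∎

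For Lemma 3, we first show that entailment can express any regular condition on prefixes.

**Lemma 5.** *Given a finite set $Q$ of CQs and a regular language $L\subseteq(2^Q)^*$, one can compute a TCQ $\varphi_L$, using fresh flexible concept names, such that:*

1. *every trace whose $Q$-word has a prefix in $L$ satisfies $\varphi_L$;*
2. *if $\Lambda$ entails $\varphi_L$ and each ABox of $\Lambda$ has at most one assertion on the fresh names, then the $Q$-word of every model of $\Lambda$ has a prefix in $L$.*

**Proof.** Take a complete DFA for $L$ and an individual name $a$. For each state $\xi$, let $\theta_\xi=Z_\xi(a)\wedge Z'_\xi(a)$, with fresh names $Z_\xi,Z'_\xi$. Let the TCQ $\rho$ state that exactly one $\theta_\xi$ holds at each time point, and that these states form the run of the DFA on the $Q$-word. Set
$$\varphi_L=\rho\to\Diamond\bigvee_{\xi\text{ final}}\theta_\xi .$$
Item 1 is immediate.

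For Item 2, take a model of $\Lambda$ and reinterpret the fresh names. At time $t$, make true only what $\mathcal A_t$ asserts about them, together with $Z_\xi(a)$ and $Z'_\xi(a)$ for the current state $\xi$. One assertion cannot make any other $\theta_{\xi'}$ true. The result is thus a model of $\Lambda$ with the same $Q$-word that satisfies $\rho$. Hence the run visits a final state. ∎

**Proof of Lemma 3.** Let $G=E_1\cdots E_m$ be a separator with individual names $z_1=x,z_2=y,z_3,\dots,z_s$. We may assume that no $E_j$ is empty.

We reduce from halting of two-counter machines started with zero counters, which is $\Sigma^0_1$-hard [15]. Each transition increments, decrements or zero-tests one counter. We use $a$, $\mathsf{cert}$, $\mathsf{end}$ and the transitions as individual names.

*Layouts.* A *layout* is a word $B_1\cdots B_n\,\mathsf{end}$ associated with a path $\delta_1\cdots\delta_n$ from the initial to the halting state in the control graph. If $\delta_i$ is a zero test, the *block* $B_i$ is the single letter $\delta_i$. Otherwise,
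$$B_i\in\delta_i\ \mathsf{piv}\ (\mathsf{cert}\ z_1\cdots z_s\ E_1\cdots E_m)^*.$$
Each repetition of the bracketed factor is a *certificate*. Positions carrying a transition, $\mathsf{cert}$ or $\mathsf{end}$ are *headers*. Positions carrying $\mathsf{piv}$ or some $z_i$ are *data positions*.

For an increment or decrement block $B$, let $\mathrm{low}(B)$ be the set of its $z_1$-positions. Let $\mathrm{high}(B)$ contain these and its $\mathsf{piv}$-position. Define
$$(\mathrm{in}(B),\mathrm{out}(B))=\begin{cases}(\mathrm{low}(B),\mathrm{high}(B))&\text{for an increment,}\\(\mathrm{high}(B),\mathrm{low}(B))&\text{for a decrement,}\\(\emptyset,\emptyset)&\text{for a zero test.}\end{cases}$$
The *links* of a layout are the following pairs of position sets, each taken in both orders:

- $\emptyset$ and $\mathrm{in}(B)$, where $B$ is the first block on a counter;
- $\mathrm{out}(B)$ and $\mathrm{in}(B')$, where $B'$ is the next block after $B$ on the same counter;
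- the singletons of a block's $\mathsf{piv}$-position and of any one of its $z_2$-positions.

*The query.* A trace *passes* a layout, whose positions we identify with the first time points, if the following hold.

- **(P1)** At a header with letter $c$, the atom $p(c,a)$ holds. At each data position, $\exists v.\,p(v,a)$ holds.
- **(P2)** For each link $(U,V)$: if $M_1(a)$ holds at some position in $U$, then $\exists v.\,p(v,a)\wedge X_1(v)$ holds at some position in $V$.
- **(P3)** Consider a certificate and an event $E_j$ with the distinct names $z_{i_1},\dots,z_{i_k}$, where $k\le q$. If $M_l(a)$ holds at the certificate's $z_{i_l}$-position for every $l\in[k]$, then its $E_j$-position satisfies
$$\exists v_1\cdots v_k.\ E_j[v_1/z_{i_1},\dots,v_k/z_{i_k}]\wedge X_1(v_1)\wedge\dots\wedge X_k(v_k).$$

Let $Q$ be the finite set of CQs used here. Layouts form a regular language, and (P1)–(P3) are first-order conditions on a layout paired with a word over $2^Q$ of equal length. By Büchi's theorem and closure under projection, the words passing some layout of their own length form an effectively regular language $L$. We show that the machine halts iff $\varphi_L$ has a witness.

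*From a run to a witness.* Represent the counter value $v$ by $\{b_1,\dots,b_v\}$. At a header with letter $c$, write the event $\{p(c,a)\}$. For a step between the values $v$ and $v+1$, in either direction, write $\{p(b_{v+1},a)\}$ at the $\mathsf{piv}$-position and use $v$ certificates. The $i$-th certificate lists the names of $G_{i,v+1}$ through events $\{p(\cdot,a)\}$, followed by the events of $G_{i,v+1}$.

The events from $S$ are jointly consistent by (S2) and (F1). Interpreting all $M_l$ and $X_l$ as empty shows that the whole log is consistent.

Every model of this log satisfies (P1). Moreover, if $M_l(a)$ holds at a position with event $\{p(b,a)\}$, then $X_l(b)$ holds at all times. Linked position sets list the same names, which gives (P2). Each certificate contains the events for the names it lists, which gives (P3). By Lemma 5(1), the log entails $\varphi_L$.

*From a witness to a run.* Let $\Lambda$ be a witness, and take a model in which distinct names denote distinct elements. Restrict $p$ at each time point to the asserted pair, if any, and make all $M_l$ and $X_l$ empty. The result $\mathfrak I$ is still a model. By Lemma 5(2), it passes some layout $\lambda$.

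No other layout satisfies (P1) in $\mathfrak I$. Indeed, position $0$ is a header, at most one atom $p(c,a)$ holds at any time, and the letter of a header determines all letters up to the next header.

By (P1), the event at a data position $t$ has the form $\{p(\mathrm{val}(t),a)\}$. Given data positions $t_1,\dots,t_k$ with $k\le q$, we *mark* them as follows. For each $l\in[k]$, put $a$ into $M_l$ at time $t_l$, and interpret $X_l$ as $\{\mathrm{val}(t_l)\}$ throughout. This is again a model of $\Lambda$, so it passes some layout. Since $p$ is unchanged, that layout is $\lambda$.

Consider a link $(U,V)$, and mark a single position $t\in U$. By (P2), $\mathrm{val}(t)\in\mathrm{val}(V)$. Since links come in both orders,
$$\mathrm{val}(U)=\mathrm{val}(V)\quad\text{for every link }(U,V).\tag{1}$$

Next consider a certificate, and let $f$ send each $z_i$ to the value at its position. For each $j$, mark the positions of the names in $E_j$. By (P3), $f(E_j)$ holds at the $E_j$-position. Marking does not affect the vocabulary of $S$, so this is also true in $\mathfrak I$. Thus $f(G)$ is consistent, and (S1) and (F2) give $f(z_1)\ne f(z_2)$.

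By (1), $f(z_2)$ is the value at the block's $\mathsf{piv}$-position. This applies to every certificate of the block, so
$$|\mathrm{val}(\mathrm{high}(B))|=|\mathrm{val}(\mathrm{low}(B))|+1\tag{2}$$
for every increment or decrement block $B$. By (1) and (2), the numbers $|\mathrm{val}(\mathrm{in}(B))|$ and $|\mathrm{val}(\mathrm{out}(B))|$ are the counter values of a correct run along the path of $\lambda$. Hence the machine halts. ∎

**Proof of Theorem 1.** Let $S$ be foldable with bound $\kappa$, and let $\Lambda$ be a witness for $\varphi$. Choose a renaming $f$ into $\kappa$ fixed names outside $\mathrm{Ind}(\varphi)$ such that $f(\Lambda)$ is consistent. Let $f'$ fix $\mathrm{Ind}(\varphi)$ and agree with $f$ elsewhere. Then $f(\Lambda)$ is a renaming of $f'(\Lambda)$, so (F2) shows that $f'(\Lambda)$ is a witness. Its events lie in a known finite set, and Lemmas 2 and 1 apply.

A log of $S^+$ is consistent iff its subsequence of events from $S$ is consistent. Hence $S^+$ is foldable whenever $S$ is, which completes Item 1. Item 2 follows from Theorem 4 and Lemmas 3 and 1. Item 3 follows from Theorem 5. ∎

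**Proof of Corollary 1.** Fix a two-counter machine for which halting from the counter values $(n,0)$ is undecidable [15]. Add a new initial state with a loop $\delta$ that increments the first counter. Add a zero test $\delta'$ on the second counter, leading from this state to the old initial state. Let $\varphi_L$ be the query from Lemma 3, and let $\Lambda_n$ encode the partial run $\delta^n\delta'$ as in that proof.

If the machine halts from $(n,0)$, the encoding of the full run is a witness extending $\Lambda_n$. Conversely, by (P1), the layout of any witness extending $\Lambda_n$ starts with the blocks for $\delta^n\delta'$. The extracted run therefore halts from $(n,0)$. ∎

**Proof of Theorem 2.** *Bounded size.* Use the reduction of Lemma 3 with $G=\{r(z_1,z_2)\}$, writing $M$ for both $M_1,M_2$ and $X$ for both $X_1,X_2$. Take new names $c_1,\dots,c_{k-1}$. Extend (P1) by requiring all atoms $p(c_i,c_i)$ at every position of the layout. A halting run gives a witness as before, once these padding assertions are added to each event.

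Conversely, given a witness, let $\mathfrak I$ have the individual names as its domain. Interpret $p$ and $r$ exactly as asserted, and $M$ and $X$ as empty. This is a model because the witness is consistent. At each position of a passed layout, the ABox contains the padding and at most one further assertion. No padding edge ends in $a$. Uniqueness of the layout, the definition of $\mathrm{val}$ and equation (1) therefore follow as before.

Suppose that the $z_1$- and $z_2$-positions of a certificate have the same value $b$. Make $M(a)$ true at these two positions, and let $X=\{b\}$. This is a model, so (P3) yields $r(b,b)$, contradicting the first axiom. Thus (2) holds as well, and the machine halts. Membership in $\Sigma^0_1$ follows from Lemma 1.

*Unbounded size.* Let $\Lambda=\mathcal A_0\cdots\mathcal A_{\ell-1}$ be a consistent sequence over $\{p,r\}$ that entails $\varphi$, and take two new names $u,w$. Let $f_t$ fix $\mathrm{Ind}(\varphi)$. It sends every other name to $u$ if that name has an outgoing $r$-edge in $\mathcal A_t$, and to $w$ otherwise. Define $\Lambda'$ by
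$$\mathcal A'_t=f_t(\mathcal A_t)\cup\{p(c,c')\mid c,c'\in\mathrm{Ind}(\varphi)\cup\{u,w\}\}.$$
No name is both a source and a target of $r$ in $\mathcal A_t$, so the same holds in $\mathcal A'_t$. Hence $\Lambda'$ is consistent.

Let $(\mathcal I_t)$ be a model of $\Lambda'$. Interpret each name of $\Lambda$ outside $\mathrm{Ind}(\varphi)$ by a new element, and at time $t$ add the edges asserted in $\mathcal A_t$. Put the new elements into $X$ iff both $u$ and $w$ are in $X$, and into no other concept name. Call the result $(\mathcal J_t)$.

Then $\mathcal I_t\subseteq\mathcal J_t$, and $f_t$ induces a homomorphism $\mathcal J_t\to\mathcal I_t$ that fixes the old elements. For $t\ge\ell$, send the new elements to $w$. Thus $\mathcal J_t$ satisfies the first axiom and the same CQs of $\varphi$ as $\mathcal I_t$.

A new $p$-edge into $M$ must lead from a new element to some $c\in\mathrm{Ind}(\varphi)$. In that case $p(u,c)$ and $p(w,c)$ put $u$ and $w$ into $X$, so the second axiom holds too. Therefore $(\mathcal J_t)$ is a model of $\Lambda$, and both traces satisfy $\varphi$.

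So $\Lambda'$ entails $\varphi$. It suffices to consider ABoxes over $\mathrm{Ind}(\varphi)\cup\{u,w\}$, and Lemma 2 applies. ∎

**Proof of Theorem 3(1).** Concept and role names outside $\mathcal T$ and $\varphi$ can be discarded. Let $R$ be the set of remaining rigid concept names. The *$R$-type* of an element is the set of names in $R$ that it satisfies.

We use the following observation. Apply a domain permutation that preserves $R$-types to the relations of a single interpretation, leaving individual names in place. The result satisfies $\mathcal T$ and interprets the rigid names as before. If the permutation fixes the elements named in $\varphi$, the CQs of $\varphi$ keep their truth values. Moreover, every finite partial injection that preserves $R$-types extends to such a permutation.

Let $\Lambda$ be a consistent $k$-bounded sequence entailing $\varphi$. For $A\in R$ and names $b$ of $\Lambda$ or $\varphi$, append new ABoxes $\{A(b)\}$ for as long as consistency permits. Afterwards, each such $b$ has the same $R$-type $\tau(b)$ in all models of $\Lambda$.

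Let $N$ be the set of names of $\Lambda$ outside $\mathrm{Ind}(\varphi)$. For each type in $\tau(N)$, introduce a *pool* of $2k\cdot2^{|R|}$ new names. A *relocation* of an ABox of $\Lambda$ is an injective renaming of it that fixes $\mathrm{Ind}(\varphi)$ and sends each $b\in N$ occurring in it to the pool of $\tau(b)$. Form $\Lambda'$ by replacing every ABox with one of its relocations and then appending all relocations of all ABoxes.

To see that $\Lambda'$ is consistent, take a blown-up model of $\Lambda$. Interpret the pool names by distinct unused elements of their intended types. The observation gives an interpretation for each relocation.

Now let $\mathfrak J$ be any blown-up model of $\Lambda'$. We claim that every pool name has its intended type. By the pigeonhole principle, the pool of each type $\tau$ contains $2k$ names with a common $R$-type $\nu(\tau)$ in $\mathfrak J$.

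Let $b_0\in N$, and let $c$ be any name in the pool of $\tau(b_0)$. Interpret the names in $N$ by distinct unused elements, giving $b_0$ the $R$-type of $c$ and every other $b$ the type $\nu(\tau(b))$. Each ABox of $\Lambda$ has at most $2k$ names, so it has a relocation that preserves these types, with $b_0$ sent to $c$ if it occurs. That relocation holds somewhere in $\mathfrak J$. By the observation, $\Lambda$ has a model with these types. Hence $c$ has type $\tau(b_0)$, as claimed.

Finally, interpret the names $b\in N$ by distinct unused elements of types $\tau(b)$. By the claim, permuting the first $|\Lambda|$ interpretations turns $\mathfrak J$ into a model of $\Lambda$ without changing any CQ of $\varphi$. Thus $\mathfrak J\models\varphi$.

So $\Lambda'$ is a consistent $k$-bounded sequence entailing $\varphi$, with at most $|\mathrm{Ind}(\varphi)|+2k\cdot4^{|R|}$ names. Lemma 2 applies. ∎

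**Proof of Theorem 3(2).** Membership follows by enumeration. For hardness, use the query from Theorem 2 for $k=1$, now with $X$ flexible. The extension of $H=\exists h.\forall h.\bot$ does not depend on time. Hence $p(b,a)$ and $M(a)$ at one time point still imply $X(b)$ at all time points. A halting run therefore gives a consistent $1$-bounded sequence entailing the query.

Conversely, let $\Lambda$ be any such sequence. Let $U$ be a set of time points whose ABoxes have the form $\{p(\mathrm{val}(t),a)\}$. Define a trace $\mathfrak I_U$ whose domain consists of the individual names and one extra element $\star$:

- Flexible names are interpreted as asserted at each time point. In addition, $M(a)$ holds at the time points in $U$, and $X$ always contains $\mathrm{val}(U)$.
- Rigid names contain whatever is asserted at any time point. In addition, $h$ contains a loop on every individual name and the pairs $(b,\star)$ for $b\in\mathrm{val}(U)$.

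Only $\star$ satisfies $\forall h.\bot$, so $H$ denotes $\mathrm{val}(U)$, and the third axiom holds. The first holds because $\Lambda$ is consistent. For the second, an ABox with a $p$-assertion cannot also assert $M$. So $\mathfrak I_U$ is a model, and Lemma 5(2) applies to it.

Condition (P1) does not depend on $U$. Every CQ of the reduction that mentions $X$ also contains a $p$- or $r$-atom. Whenever it holds, the current ABox therefore has no $X$-assertion, and $X$ is exactly $\mathrm{val}(U)$. The proof of Theorem 2 now applies, with $\mathfrak I_\emptyset$ as the initial model and the $\mathfrak I_U$ as the marked models. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.** Items 1 and 2 are immediate from the semantics of $\mathcal{ALC}$.

For Item 3, interpret each name by the image of its extension, so that rigid names remain rigid. We show by induction on subconcepts $C$ of $\mathcal T$ that $[d]$ satisfies $C$ iff $d$ does. Concept names are covered by the assumption on the equivalence, and the Boolean cases are clear.

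If $d$ satisfies $\exists r.C$, then so does $[d]$, by induction. Conversely, if $[d]$ satisfies $\exists r.C$, there is an $r$-edge $(d',e)$ with $d'\in[d]$ such that $[e]$ satisfies $C$. By induction, $d'$ satisfies $\exists r.C$, and hence so does $d$. Thus $\mathcal T$-types are preserved, and the quotient satisfies $\mathcal T$. ∎

**Proof of Theorem 4.** Suppose that $G$ is a separator. By (S1) and (F2), every consistent renaming of the log in (S2) keeps $b_1,\dots,b_n$ distinct. So the scheme is not foldable.

Conversely, suppose that the scheme is not foldable. Call a consistent log *tight* if identifying any two of its names makes it inconsistent. Repeated merging turns every consistent log into a tight one. Hence there are tight logs with arbitrarily many names.

In a frame indexed by $K$, define the *profile* of a pair $(d,e)$ as
$$\{(\mathrm{tp}_t(d),\mathrm{tp}_t(e))\mid t\in K\}.$$
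Realize each tight log in a frame, order its names, and colour increasing pairs by their profiles. There are finitely many profiles. By Ramsey's theorem and the pigeonhole principle, one profile $P$ has the following property: for every $n\ge2$, some realized tight log has $n$ names all of whose increasing pairs have profile $P$.

Let $G$ be such a log for $n=2$, with frame $\mathfrak G$ and names $x,y$, which we identify with the elements they denote. Tightness gives (S1).

For (S2), fix $n$ and take a frame $\mathfrak F$ with elements $d_1,\dots,d_n$ whose increasing pairs all have profile $P$. Interpret $b_i$ as $d_i$. We add the copies $G_{ij}$ one at a time.

To add $G_{ij}$, let $K$ be the set of all pairs $(t,u)$ of an index of $\mathfrak F$ and an index of $\mathfrak G$ such that
$$(\mathrm{tp}_t(d_i),\mathrm{tp}_t(d_j))=(\mathrm{tp}_u(x),\mathrm{tp}_u(y)).$$
Both profiles equal $P$, so both projections of $K$ are surjective. Reindex $\mathfrak F$ and $\mathfrak G$ along these projections, take the disjoint union, and identify $d_i$ with $x$ and $d_j$ with $y$.

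By Lemma 4, the result is a frame. By surjectivity, it realizes $G_{ij}$ and all copies added earlier, and the increasing pairs among $d_1,\dots,d_n$ still have profile $P$. It can therefore serve as $\mathfrak F$ in the next step. The last frame realizes all $G_{ij}$, which proves (S2). ∎

For Theorem 5, call a surjection $\sigma:[N]\to[n]$ *ordered* if $\min\sigma^{-1}(1)<\dots<\min\sigma^{-1}(n)$. We use the following form of the Graham–Rothschild theorem.

**Theorem 6 ([11]).** *For all $k\le n$ and $\kappa$, there is $N$ with the following property. For every $\kappa$-colouring of the ordered surjections $[N]\to[k]$, there is an ordered surjection $\sigma:[N]\to[n]$ such that all maps $\alpha\circ\sigma$, for ordered surjections $\alpha:[n]\to[k]$, have the same colour.*

View words as maps from positions to letters. The words with a given pattern $\pi$ are exactly the maps $\pi\circ\alpha$, where $\alpha$ is an ordered surjection onto $[|\pi|]$. Ordered surjections are closed under composition. Applying Theorem 6 once for each pattern and composing the resulting surjections therefore gives:

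**(GR)** For all $n$ and $\kappa$, there is $N$ such that for every $g:\Theta^N\to[\kappa]$ there is an ordered surjection $\sigma:[N]\to[n]$ for which $g(w\circ\sigma)$ depends only on the pattern of $w\in\Theta^n$.

**Proof of Theorem 5.** *Computability.* Let $n=q|\Theta|+1$. Every event of $\Lambda_S$ arises from a frame indexed by $[n]$. To obtain one, keep the index at which $E(d_1,\dots,d_k)$ holds and each index at which some $d_i$ first takes a new $\mathcal T$-type. Then repeat the last retained index as often as needed. This preserves the patterns.

Given $E$, words $w_1,\dots,w_k\in\Theta^n$ and $t\in[n]$, we can decide whether some frame has elements with these runs that satisfy $E$ at $t$. Extend $\mathcal T$ by a flexible concept name defining each $\mathcal T$-type, assert the runs and the event, and test consistency. Thus $\Lambda_S$ is computable.

*If $\Lambda_S$ is consistent, then $S$ is foldable.* Realize a consistent log in a frame, and rename each individual to the pattern of its run. All resulting events belong to $\Lambda_S$, so the renamed log is consistent by (F1). Its number of names is bounded by the number of patterns.

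*If $S$ is foldable, then $\Lambda_S$ is consistent.* Let $\kappa$ be a folding bound, and take $N$ from (GR). We may assume that $\Lambda_S$ is nonempty, since $\mathcal T$ is satisfiable.

For each event $E(\pi_1,\dots,\pi_k)$ of $\Lambda_S$, fix a frame over $[n]$ from which it arises, with runs $w_1,\dots,w_k$. Let $\Lambda^*$ be the log, with names in $\Theta^N$, that consists of all events
$$E(w_1\circ\sigma,\dots,w_k\circ\sigma)$$
for these choices and all ordered surjections $\sigma:[N]\to[n]$.

Reindex each chosen frame along each $\sigma$, take the disjoint union, and identify elements with equal runs. By Lemma 4, this is a frame. It realizes $\Lambda^*$, with each name denoting the element that has this name as its run.

By foldability, there is a map $g:\Theta^N\to[\kappa]$ such that $g(\Lambda^*)$ is consistent. Words that do not occur in $\Lambda^*$ are mapped arbitrarily. By (GR), there are $\sigma$ and a map $\hat g$ on patterns such that $g(w\circ\sigma)=\hat g(\pi)$ whenever $w\in\Theta^n$ has pattern $\pi$.

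Every event of $\hat g(\Lambda_S)$ is therefore an event of $g(\Lambda^*)$. By (F1), $\hat g(\Lambda_S)$ is consistent, and by (F2), so is $\Lambda_S$. ∎
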